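# Activity Maximization Beyond the Sandwich Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

If a campaign is rewarded for conversations between the users it reaches, how close can you get to the best $k$ seeds? Wang, Yang, Pei and Chen answered with a data dependent factor. Its computable part is the ratio $\sigma$ between the activity and a submodular upper bound on it. We improve this factor polynomially on linear threshold networks: a factor $\sigma=k^{-s}$ becomes $\Omega(k^{-s/(1+s)-\epsilon}/\log^4 n)$. The new exponent is optimal for every $s\ge1$ under the planted dense subgraph hypothesis. Moreover, when the optima of the activity and of the upper bound are within a constant factor, we lose only $\exp(O(\sqrt{\log k\log\log n}))\log^2 n$, even if $\sigma=0$. The main step is a reduction to the densest $k$-subgraph problem with loss $O(\log^2 n)$. The results extend to subcritical independent cascade networks. Under the randomized Exponential Time Hypothesis, the subpolynomial guarantee is impossible for general independent cascade networks.

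## 1 Introduction

Suppose you may tell $k$ users of a social network about a topic, and you are rewarded whenever two friends who have both heard of it talk to each other. Choosing these users is the *activity maximization* problem of Wang et al. [18]. The objective $\delta_A$ is not submodular, but it lies between two submodular functions $\delta_L$ and $\delta_U$. Their Sandwich algorithm approximately maximizes both bounds. Their main theorem [18, Theorem 15] gives it the factor

$$\max\Big\{\sigma,\ \frac{\max_{|S|\le k}\delta_L(S)}{\mathrm{OPT}}\Big\}\cdot\Big(1-\frac1e-\epsilon\Big),\qquad \sigma=\frac{\delta_A(S_U)}{\delta_U(S_U)},\tag{1}$$

up to estimation error. Here $S_U$ is the set found for the upper bound.

Is the loss $1/\sigma$ really necessary? We show that the answer depends on the diffusion model. A small $\sigma$ has two possible causes. The upper bound may be loose, which is measured by

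$$\rho=\frac{\max_{|S|\le k}\delta_A(S)}{\max_{|S|\le k}\delta_U(S)}.$$

Alternatively, it may be tight and still lead to the wrong seeds. Take a $k$-clique and $k$ disjoint stars with $k$ leaves each, with unit activities and no diffusion. Greedy maximization of $\delta_U$ picks the star centers. The factor (1) is then zero, although $\rho=1-1/k$.

Can we use a dense subgraph algorithm instead? Wang et al. showed that densest $k$-subgraph is a special case of their problem. The difficulty in the opposite direction is that many seeds can reach the same user, so adding up the values of seed pairs can greatly overcount. We remove this difficulty for the linear threshold (LT) model, and make the following contributions.

First, we show that LT activation probabilities can be replaced by random linear functions of the seed set, at a logarithmic loss (Theorem 3). It follows that LT activity maximization and weighted densest $k$-subgraph have the same approximability up to $O(\log^2 n)$ (Corollary 4.1).

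Second, we improve the data dependent guarantee (Theorem 6, our main result). For every fixed $\epsilon>0$, a polynomial time algorithm achieves both of the factors

$$\Omega\Big(\frac{k^{-s/(1+s)-\epsilon}}{\log^4 n}\Big)\ \text{ if }\sigma\ge k^{-s},\qquad\text{and}\qquad \frac{\exp\big(-O\big(\sqrt{\log k\cdot\log(2\rho^{-1}\log n)}\big)\big)}{O(\log^2 n)}.$$

For example, $\sigma=1/k$ becomes about $k^{-1/2}$. If $k=n^{\Omega(1)}$ and $\rho=k^{-o(1)}$, the factor is $k^{-o(1)}$ whatever $\sigma$ is. The same holds under the independent cascade (IC) model when the probabilities entering each node sum to at most a constant below 1.

Last, we prove limits on further improvement. For general IC networks, the factor $k^{-1/7}$ is hard to achieve even when $\rho=1$ (Theorem 1), so the two models are separated. For LT networks, the exponent $s/(1+s)$ is conditionally optimal for all $s\ge1$ (Theorem 2).

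The improvements are asymptotic. When (1) is already at least $1/\mathrm{polylog}\,n$, they need not exceed it, and the algorithm can simply keep the Sandwich solution.

Section 2 states the problem and Section 3 proves the hardness results. Section 4 develops new bounds on the activity, and Section 5 turns them into an algorithm. Section 6 discusses related work and Section 7 concludes. Table 1 lists the main symbols.

## 2 Problem Formulation

| Notation | Description |
|---|---|
| $G=(V,E,B)$, $n$ | The network and its number of nodes |
| $A_{u,v}$, $A_{\max}$, $T$ | Activity of an edge, largest activity, total activity |
| $R(u)$ | The nodes that reach $u$ in the live-edge graph |
| $p_S(u)$ | The probability that seed set $S$ activates $u$ |
| $\mathrm{OPT}$, $\mathrm{OPT}_U$ | The maxima of $\delta_A$ and $\delta_U$ over sets of at most $k$ seeds |
| $\rho$, $\sigma$ | $\mathrm{OPT}/\mathrm{OPT}_U$ and $\delta_A(S_U)/\delta_U(S_U)$ |
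| $\lambda$ | The loss of linearization, see (3) |
| $\mathbf 1_X$, $z(X)$ | The indicator vector of $X$, and $\sum_{v\in X}z_v$ |

*Table 1: Main symbols.*

### 2.1 Diffusion Models

The network is a directed graph without loops, and all input numbers are rational. We use the live-edge form of both models [12]. A seed set $S$ activates $u$ exactly when it meets $R(u)$, where $u\in R(u)$.

Under IC, each edge $(u,v)$ is live independently with probability $B_{u,v}$.

Under LT, we have $\sum_uB_{u,v}\le1$. Each node $v$ independently chooses at most one *parent*, taking $u$ with probability $P(v,u):=B_{u,v}$. Thus $R(u)$ is the path obtained by following parents from $u$ until there is no parent or the next node would be a repetition.

An *$S$-path* from $u$ is a sequence $\pi=(x_0=u,\dots,x_m)$ of distinct nodes whose only node in $S$ is $x_m$. Its weight is $w(\pi)=\prod_{i<m}P(x_i,x_{i+1})$. Under LT, a node follows at most one $S$-path, so

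$$p_S(u)=\sum_{S\text{-paths }\pi\text{ from }u}w(\pi).\tag{2}$$

We call a network *admissible* in two cases: it is any LT network, or it is an IC network with $\sum_uB_{u,v}\le1-\kappa$ for all $v$, where $\kappa\in(0,1)$ is a constant. Put

$$\lambda=4\big(1+\lceil\log_2(n/k)\rceil\big)\ \text{ under LT},\qquad \lambda=\lceil2\kappa^{-2}\ln(16n^2)\rceil\ \text{ under IC}.\tag{3}$$

In both cases $\lambda=O(\log n)$.

### 2.2 Activity Maximization

Each edge has an activity $A_{u,v}\ge0$, and not all activities are zero. With sums over $(u,v)\in E$, the objective and the bounds of [18] are

$$\begin{aligned}
\delta_A(S)&=\sum A_{u,v}\Pr[S\text{ meets both }R(u)\text{ and }R(v)],\\
\delta_L(S)&=\sum A_{u,v}\Pr[S\text{ meets }R(u)\cap R(v)],\\
\delta_U(S)&=\sum A_{u,v}\,\big(p_S(u)+p_S(v)\big)/2 .
\end{aligned}$$

The task is to maximize $\delta_A(S)$ subject to $|S|\le k$, where $2\le k\le n$. We write $S^*$ for an optimal set. Since we can seed both ends of any edge,

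$$\mathrm{OPT}\ge A_{\max}\ge T/n^2.\tag{4}$$

Throughout, $S_U$ is any set of at most $k$ seeds with $\delta_U(S_U)\ge\mathrm{OPT}_U/2$. The Sandwich algorithm computes such a set with high probability.

## 3 Properties of Activity Maximization

In this section we determine what an improvement of (1) can hope for. We use the following Chernoff bound [15]: a sum of independent indicators with mean $\mu$ is at least $x$ with probability at most $2^{-x}$, whenever $x\ge6\mu$.

### 3.1 Hardness under the IC Model

Does a tight upper bound always make the problem easier? The randomized Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3SAT with $m_0$ clauses in time $2^{o(m_0)}$.

**Theorem 1.** *Assume randomized ETH. For some constant $c$, no randomized polynomial time algorithm achieves the factor $k^{-1/7}$ on all IC instances with $\rho=1$ and $k\ge n^{1/(\log\log n)^c}$.*

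*Proof.* We embed the agreement instances of Dinur and Manurangsi [6] in a network. The analysis of one label per index follows the simple case of their agreement argument.

The quasi-linear PCP theorem [5] (see [6, Theorem 6]) transforms a 3CNF formula with $m_0$ clauses, in polynomial time, into a 3CNF formula $\Phi$ with $m=O(m_0\log^{c_0}m_0)$ clauses. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $\epsilon_0m$ clauses. Here $c_0,\epsilon_0>0$ are constants, and we may assume $m\ge m_0$. Put

$$\alpha=1/\lceil\log^{c_0+1}m\rceil,\quad \zeta=\alpha^3,\quad t=\lceil\alpha^{-1}\ln(6/\zeta)\rceil,\quad k=2^{\lfloor\zeta m/(2t)\rfloor}.$$

For large $m$ we have $t^2\zeta<\epsilon_0$.

Form clause sets $C_1,\dots,C_k$ by including each clause in each set independently with probability $\alpha$. Any fixed $t$ sets all miss a given clause with probability at most $\zeta/6$. Hence, except with probability $k^t2^{-\zeta m}+k2^{-6\alpha m}=o(1)$, every set has at most $6\alpha m$ clauses, and any $t$ sets together miss fewer than $\zeta m$ clauses. We abort if a set is too large.

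*The network.* Let $X_i$ be the set of variables occurring in $C_i$.

- There is a *label* $(i,a)$ for each assignment $a$ to $X_i$ that satisfies $C_i$.
- There is a *port* $(i,j,b)$ for each $i\ne j$ and each assignment $b$ to $X_i\cap X_j$.
- Each label $(i,a)$ has an edge with $B=1$ and $A=0$ to each port $(i,j,a|_{X_i\cap X_j})$.
- For $i<j$, an edge with $B=0$ and $A=1$ joins $(i,j,b)$ to $(j,i,b)$.

Then $k\le n\le2^{O(\alpha m)}=2^{o(m_0)}$ and $\log k=m/\mathrm{polylog}\,m$. This gives the stated lower bound on $k$.

Each seed activates at most $k-1$ ports, so $\mathrm{OPT}_U\le\binom k2$. If $\Phi$ is satisfiable, the restrictions of a satisfying assignment have activity $\binom k2$, so $\rho=1$. From now on suppose that $\Phi$ is unsatisfiable.

*One label per index.* Choose at most one label for each $i$, and join two indices if their labels agree on all shared variables. Call two indices *close* if they have at least $t$ common neighbors.

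If the labels of two close indices disagree on a variable, that variable lies in $X_l$ for no common neighbor $l$. Thus fewer than $\zeta m$ clauses contain such a variable. If $t$ indices were pairwise close, merging their labels would give an assignment violating at most $(1+\binom t2)\zeta m<\epsilon_0m$ clauses. So no $t$ indices are pairwise close.

By Turán's theorem, a neighborhood of size $d_i$ therefore contains at least $d_i^2/(2t)-d_i/2$ pairs that are not close. Each such pair lies in fewer than $t$ neighborhoods, so $\sum_id_i^2\le2t^2k^2$. By Cauchy–Schwarz, at most $tk^{3/2}$ pairs of chosen labels agree.

*Arbitrary seed sets.* Let $S$ contain $n_i$ labels of index $i$. Seeded ports account for activity at most $k$. The remaining activity between indices $i$ and $j$ is at most $\min(n_i,n_j)$. It is also at most the number of agreeing pairs of their labels in $S$.

At most $k^{5/6}$ indices have $n_i>k^{1/6}$, and the pairs involving them contribute at most $k^{11/6}$. For each other index with $n_i>0$, choose one of its labels in $S$ at random. Each agreeing pair survives with probability at least $k^{-1/3}$, so these indices contribute at most $k^{1/3}\cdot tk^{3/2}$. For large $m$, therefore,

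$$\delta_A(S)\le3tk^{11/6}<k^{-1/7}\tbinom k2 .$$

The diffusion is deterministic, so $\delta_A$ can be evaluated exactly. The assumed algorithm would thus decide satisfiability in time $2^{o(m_0)}$. ∎

### 3.2 Approximability under the LT Model

For constants $s\ge1$ and $0<\beta<s/(1+s)$, let $N=\lceil k^{1+s}\rceil$. Consider the random graph $G(N,1/k)$, and the same graph with the subgraph on $k$ random nodes replaced by $G(k,k^{\beta-1})$. The *planted dense subgraph hypothesis* says that no randomized polynomial time algorithm distinguishes the two with constant advantage. This is the random planted model of [2] in the range $k\le\sqrt N$, and is the planted form of the Dense versus Random conjecture [4, Conjecture 1.4].

**Theorem 2.** *Assume this hypothesis, and fix $s\ge1$ and $0<\epsilon<1/2$. No randomized polynomial time algorithm achieves the factor $k^{-s/(1+s)+\epsilon}$ on all LT instances in which every choice of $S_U$ has $\sigma\ge k^{-s}$.*

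*Proof.* Take $\beta=s/(1+s)-\epsilon/2$. Orient the edges of the input graph arbitrarily, and give them $A=1$ and $B=0$. For each node $v$ add a new node $v'$ and an edge $(v,v')$ with $A=8$ and $B=1/2$. The following statements hold with high probability for large $k$.

In both cases, all degrees of the input graph lie in $[k^s/2,2k^s]$. Hence $\delta_U(S_U)\ge k^{1+s}/8\ge16k$. If $S_U$ contains $j$ original nodes, then $\delta_U(S_U)\le jk^s+8k$, and so $\delta_U(S_U)\le2jk^s$. Since $\delta_A(S_U)\ge4j$, we get $\sigma\ge k^{-s}$.

Without planting, the Chernoff bound and a union bound show that any $k$ nodes span at most $2k\log_2N$ edges. Thus $\mathrm{OPT}=O(k\log k)$. With planting, $\mathrm{OPT}\ge k^{1+\beta}/3$, so the algorithm finds activity at least $k^{1+\epsilon/2}/3$. The activity can be computed exactly in this network, which distinguishes the two cases. ∎

## 4 Lower Bound and Upper Bound

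We first give bounds on $\delta_A$ that always differ by a factor of at most 2. We then linearize the activation probabilities that appear in them.

### 4.1 The Bounds

Define

$$\delta_Q(S)=\sum_{(u,v)\in E}A_{u,v}\,p_S(u)\,p_S(v).$$

**Lemma 1.** *Under both models, $\max\{\delta_L(S),\delta_Q(S)\}\le\delta_A(S)\le\delta_L(S)+\delta_Q(S)$.*

*Proof.* The inequality $\delta_L\le\delta_A$ is immediate. Fix an edge $(u,v)$. If both ends are active and no single seed reaches both, then live paths from $S$ to $u$ and to $v$ are node-disjoint. So it suffices to show that

$$\Pr[\text{there are disjoint live paths from }S\text{ to }u\text{ and }v]\le p_S(u)p_S(v)\le\Pr[u,v\text{ are both active}].$$

Under IC, activation is an increasing event in a product measure. Two such events occur on disjoint sets of edges with at most the product of their probabilities [1]. They occur together with at least that product [11].

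Under LT, two given disjoint $S$-paths $\pi,\pi'$ are both followed with probability $w(\pi)w(\pi')$. Summing and using (2) gives the first inequality.

For the second, condition on $u$ following the $S$-path $\pi$. The conditional distribution is obtained from an unconditioned sample by overwriting the parents of the non-final nodes of $\pi$. If $v$ was active before the change, it remains active: its path either avoids those nodes, or reaches one and then follows $\pi$. Hence $v$ is active with conditional probability at least $p_S(v)$. ∎

### 4.2 Properties of the Bounds

Since $\delta_L$ is submodular, the difficult term is $\delta_Q$. To avoid counting a user once for every seed that reaches it, we let each user name one node as responsible for it.

A *pointer rule* $\omega$ takes a node $u$ and a live-edge graph, and returns either a node of $R(u)$ or nothing. It may use random choices. Let $K_\omega(u,x)$ be the probability that it returns $x$ on a random live-edge graph. For every rule and every $X\subseteq V$,

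$$(K_\omega\mathbf 1_X)(u)\le p_X(u).\tag{5}$$

The left side is linear in $\mathbf 1_X$. We will prove an approximate converse, in which the seeds may be replaced by other nodes.

Under LT we use the following walk. Given $y\in[0,1]^V$, the *$y$-walk* stops with probability $y(v)$ on each visit to a node $v$, including its starting node. Otherwise it *passes* $v$. It then moves to $u$ with probability $P(v,u)$, or ends with the remaining probability. Unlike an LT path, it may revisit nodes.

**Lemma 2.** *Given $\mu\in[0,1]^V$ with $\|\mu\|_1\ge1$, one can compute in polynomial time a vector $y\in[0,1]^V$ of multiples of $1/(6n)$ such that $\|y\|_1\le\|\mu\|_1/2$ and, for every node $v$,*

$$\sum_x\mu(x)\,\mathbb E[\text{number of times the }y\text{-walk from }x\text{ passes }v]\le3 .$$

*Proof.* Solve the linear program

$$\max\ \sum_vf(v)\quad\text{subject to}\quad0\le f\le3,\quad f\le\mu+P^{\top}f .$$

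Let $a=\mu+P^\top f$ at an optimum. Then $f=\min(3,a)$, since any smaller coordinate could be raised without violating a constraint.

Put $y^\circ(v)=1-3/a(v)$ if $a(v)>3$, and $y^\circ(v)=0$ otherwise. Then $f=(1-y^\circ)a$ and $y^\circ\le(a-f)/3$ coordinatewise. The rows of $P$ sum to at most 1, so $\|a-f\|_1\le\|\mu\|_1$. Round $y^\circ$ up to multiples of $1/(6n)$ to get $y$. Then $\|y\|_1\le\|\mu\|_1/3+1/6\le\|\mu\|_1/2$.

Let $f_i(v)$ be the sum in the statement, counting only the first $i$ visits of each walk. Then $f_0=0$ and $f_{i+1}=(1-y)(\mu+P^\top f_i)$ coordinatewise. By induction, $f_i\le f\le3$ for all $i$. ∎

Put $\eta=1/(16n^2)$.

**Theorem 3.** *For an admissible network and a budget $k$, there is a distribution over pointer rules $\omega$, which can be sampled and run in polynomial time, with the following property. For every $S$ with $|S|\le k$, there is a random set $X$ with $|X|\le k$, jointly distributed with $\omega$, such that*

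$$\mathbb E[(K_\omega\mathbf 1_X)(u)]\ge\frac{p_S(u)-\eta}{\lambda}\qquad\text{for all }u\in V.$$

The distribution of $\omega$ does not depend on $S$, and that of $X$ does not depend on $u$.

*Proof.* We treat LT first, in four steps.

*Step 1: the rule.* Let $y_0$ be the all-ones vector. While $\|y_j\|_1>k$, apply Lemma 2 with $\mu=y_j$ to get $y_{j+1}$. This ends at some $J\le\lceil\log_2(n/k)\rceil$ with $\|y_J\|_1\le k$.

Draw sets $L_0,\dots,L_J$ by putting each $x$ into each $L_j$ independently with probability $y_j(x)$. Thus $L_0=V$. On the path $R(u)=(x_0=u,x_1,\dots)$, define

$$\tau_0=0,\qquad\tau_{j+1}=\min\{i\ge\tau_j:\ x_i\in L_{j+1}\},$$

where $\min\emptyset=\infty$. The rule $\omega$ consists of these sets and a uniformly random level $j\in\{0,\dots,J\}$. It returns $x_{\tau_j}$ if $\tau_j<\infty$.

*Step 2: fractional replacements for $S$.* Let $\varphi_J\equiv1$. For $j<J$, let

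$$\varphi_j(x)=\sum_{S\text{-paths }\pi\text{ from }x}w(\pi)\prod_{v\in\pi}\big(1-y_{j+1}(v)\big).$$

Each term is the probability that the $y_{j+1}$-walk from $x$ begins with $\pi$ and passes all its nodes. These events are disjoint, and in each of them the walk passes a node of $S$. Thus $\varphi_j\le1$. By Lemma 2 and the choice of $J$,

$$\sum_xy_j(x)\varphi_j(x)\le3k\qquad(0\le j\le J).\tag{6}$$

*Step 3: the replacements account for every activation.* We claim that

$$p_S(u)\le\sum_{j=0}^J\sum_x\Pr[\tau_j<\infty,\ x_{\tau_j}=x]\,\varphi_j(x).\tag{7}$$

If $u$ is active, let $i$ be the first position on its path that lies in $S$. Assign the outcome to the largest level $j$ with $\tau_j\le i$. Level $J$ receives probability at most $\Pr[\tau_J<\infty]$, which is its term in (7).

Now let $j<J$. Condition on $L_0,\dots,L_j$ and on the path up to $x_{\tau_j}=x$. For the outcome to be assigned to $j$, the path must continue along an $S$-path $\pi$ from $x$ that avoids $L_{j+1}$. It continues along a given $\pi$ with probability zero if $\pi$ contains a node visited before $x$, and with probability $w(\pi)$ otherwise. Independently, $L_{j+1}$ avoids $\pi$ with probability $\prod_{v\in\pi}(1-y_{j+1}(v))$. The conditional probability is therefore at most $\varphi_j(x)$. This proves (7).

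*Step 4: rounding.* Given $\omega$ with level $j$, form $X^\circ$ by keeping each $x\in L_j$ independently with probability $\varphi_j(x)$. Let $X$ be a uniformly random subset of $X^\circ$ of size $\min(k,|X^\circ|)$. Draw the live-edge graph independently. By (7), the pointer of $u$ lies in $X^\circ$ with probability at least $p_S(u)/(J+1)$.

Condition on $j$, the path, the sets $L_0,\dots,L_{j-1}$, the finite value of $\tau_j$, and the event $x_{\tau_j}\in X^\circ$. This puts one node into $X^\circ$ and excludes some earlier nodes of the path from $L_j$. Every other node $x$ still belongs to $X^\circ$ with probability $y_j(x)\varphi_j(x)$. By (6), the conditional mean of $|X^\circ|$ is at most $3k+1$. By Jensen's inequality, the pointer remains in $X$ with conditional probability

$$\mathbb E\min\Big(1,\frac k{|X^\circ|}\Big)\ge\mathbb E\,\frac k{k-1+|X^\circ|}\ge\frac14 .$$

Hence $\mathbb E[(K_\omega\mathbf 1_X)(u)]\ge p_S(u)/(4(J+1))\ge p_S(u)/\lambda$.

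*The IC case.* Let the rule return a uniformly random node of $R(u)$, and take $X=S$. It suffices to show that $\Pr[|R(u)|>\lambda]\le\eta$.

Explore $R(u)$ by revealing the incoming edges of one discovered node at a time. Let $D_i$ be the number of new nodes found in step $i$, with $D_i=0$ once the exploration has ended. For $\theta=1/(1-\kappa)$, we have

$$\mathbb E[\theta^{D_i}\mid\text{past}]\le e^{(1-\kappa)(\theta-1)}=e^\kappa.$$

The event $|R(u)|>\lambda$ requires $D_1+\dots+D_\lambda\ge\lambda$. By Markov's inequality, its probability is at most $(e^\kappa(1-\kappa))^\lambda\le e^{-\kappa^2\lambda/2}\le\eta$. ∎

## 5 A Polling Based Method

The method has two stages. Polling converts the network into weighted graphs, and a search then finds dense subgraphs in them.

For a graph with symmetric nonnegative weight matrix $W$ and no loops, let $e(Z)=\frac12\mathbf 1_Z^\top W\mathbf 1_Z$ be the weight inside $Z$. Let $\mathrm{vol}(Z)$ be the sum of the weighted degrees of the nodes in $Z$. The *weighted densest $k$-subgraph* problem is to maximize $e(Z)$ subject to $|Z|\le k$.

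### 5.1 Estimation

For a set $Z$ of nodes in two copies of $V$, let $S(Z)\subseteq V$ be the set of users that have a copy in $Z$.

**Theorem 4.** *Given an admissible network, a randomized polynomial time algorithm outputs a set $S_L$ of at most $k$ seeds and a list of weighted bipartite graphs, each on two copies of $V$. With probability at least $1-2^{-n-1}$, both of the following hold.*

1. *In every listed graph, every $Z$ with $|Z|\le k$ satisfies $e(Z)\le\delta_A(S(Z))$ and $\mathrm{vol}(Z)\le2\,\mathrm{OPT}_U$.*
2. *Either $\delta_A(S_L)\ge\mathrm{OPT}/4$, or some listed graph has a set $Z$ with $|Z|\le k$ and $e(Z)\ge\mathrm{OPT}/(48\lambda^2)$.*

*Proof.* To get $S_L$, poll as in [18]: pick an edge $(u,v)$ with probability $A_{u,v}/T$ and record $R(u)\cap R(v)$. By (4), Hoeffding's inequality and a union bound, polynomially many polls estimate $\delta_L$ on all seed sets within $\mathrm{OPT}/50$. The estimate is a coverage function, so the greedy algorithm maximizes it within a factor $1-1/e$ [16]. If $\delta_L(S^*)\ge\mathrm{OPT}/2$, then

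$$\delta_A(S_L)\ge\delta_L(S_L)\ge\big(0.48(1-1/e)-0.02\big)\mathrm{OPT}\ge\mathrm{OPT}/4.$$

To build one graph, draw two independent rules from Theorem 3, with matrices $K$ and $K'$. Let $K_-=\max(0,K-\eta/(\lambda n))$ entrywise. Poll to estimate each entry of $K$ within $\eta/(2\lambda n)$, subtract this amount, and take the positive part. The result $\hat K$ satisfies $K_-\le\hat K\le K$. Do the same for $K'$. Join the left copy of $x$ to the right copy of $x'$ with weight

$$M(x,x')=\sum_{(u,v)\in E}A_{u,v}\,\hat K(u,x)\,\hat K'(v,x').$$

Repeat this construction independently $\Theta(\lambda^2n^3)$ times. With polynomially many polls, all estimates are accurate except with probability $2^{-n-2}$.

Let $Z$ have left part $X$ and right part $X'$. By (5) and Lemma 1,

$$e(Z)\le\sum A_{u,v}\,p_X(u)p_{X'}(v)\le\delta_Q(X\cup X')\le\delta_A(S(Z)).$$

The rows of $\hat K$ and $\hat K'$ sum to at most 1. Hence

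$$\mathrm{vol}(Z)\le\sum A_{u,v}\big(p_X(u)+p_{X'}(v)\big)\le2\delta_U(S(Z)).$$

This proves part 1.

For part 2, Lemma 1 lets us assume that $\delta_Q(S^*)\ge\mathrm{OPT}/2$. Apply Theorem 3 to $S^*$ independently for the two rules, obtaining $X$ and $X'$. Then $\mathbb E[(K_-\mathbf 1_X)(u)]\ge(p_{S^*}(u)-2\eta)^+/\lambda$, and likewise for $X'$. Put

$$Y=\sum A_{u,v}\,(K_-\mathbf 1_X)(u)\,(K'_-\mathbf 1_{X'})(v).$$

For $a,b\in[0,1]$ we have $(a-2\eta)^+(b-2\eta)^+\ge ab-4\eta$. Independence and (4) therefore give

$$\mathbb E Y\ge\frac{\delta_Q(S^*)-4\eta T}{\lambda^2}\ge\frac{\mathrm{OPT}}{4\lambda^2}.$$

Also $Y\le T\le n^2\mathrm{OPT}$. Thus $Y\ge\mathrm{OPT}/(8\lambda^2)$ with probability at least $1/(8\lambda^2n^2)$. This happens in some repetition, except with probability $2^{-n-2}$.

In that graph, some $2k$ nodes span weight at least $Y$. A random subset of $k$ of them keeps each edge with probability $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$. Part 2 follows. ∎

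We will also need to choose among polynomially many candidate seed sets. Add the two ends of a heaviest edge as a further candidate. Estimate the activity of each candidate within $\epsilon A_{\max}/2$, and return the one with the largest estimate. By (4), polynomially many simulations suffice for failure probability $2^{-n-1}$. This *selection step* loses only a factor $1-\epsilon$ against the best candidate. We always take $\epsilon\le1/2$.

**Corollary 4.1.** *Suppose weighted densest $k$-subgraph on $N$ nodes can be approximated in polynomial time within a ratio $\alpha(N,k)\ge1$. Then activity maximization on admissible networks can be approximated in randomized polynomial time within $O(\lambda^2\alpha(2n,k))$.*

*Proof.* Run the given algorithm on every graph from Theorem 4. Apply the selection step to the resulting sets $S(Z)$ and to $S_L$. ∎

Weighted densest $k$-subgraph is the case $B=0$ of activity maximization, as in [18, Theorem 5]. Corollary 4.1 is the converse of that reduction.

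### 5.2 Searching for a Dense Subgraph

Theorem 4 also controls volumes, and we now exploit this. Fix an integer $h\ge1$ and put $\ell=(1+1/h)\ln k$. For $\Lambda>0$, define $r(\Lambda)=e^x$, where $x$ is the positive root of

$$x^2=\Lambda(\ell-x).\tag{8}$$

Since $0<x<\ell$, the function $r$ is increasing, and

$$1<r(\Lambda)\le\min\{k^2,\ e^{\sqrt{\Lambda\ell}}\}.\tag{9}$$

Our search is a fractional version of the caterpillar algorithm of Bhaskara et al. [2], and we keep their names for its two kinds of step. Call a pair $(X,Y)$ of nonempty, possibly overlapping node sets *dense* if $|X|,|Y|\le k$ and $\mathbf 1_X^\top W\mathbf 1_Y\ge(|X|+|Y|)/4$.

**Lemma 3.** *Let $W$ have $N\ge k$ nodes and largest weighted degree $\Delta$. Suppose there are $q>1$ and a nonempty set $C$ with $|C|\le k$ such that every node of $C$ has weighted degree at least $2q$ into $C$, and*

$$(\ln q)^2\ge\ln(\Delta/q)\,(\ell-\ln q).\tag{10}$$

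*Then a dense pair can be found, without knowing $q$ or $C$, in time $N^h$ times a polynomial in the input size.*

*Proof.* The assumptions imply $\Delta>2$, so the search may report failure if $\Delta\le2$. An entry $W_{uv}\ge1/2$ gives a dense pair of singletons, so assume all entries are smaller.

We maintain a vector $z\in[0,1]^N$ and a number $\xi\ge\|z\|_1$. Start with $z=\mathbf 1_{\{v_0\}}$ and $\xi=1$. If $\xi\le k$, take a backbone step. If $\xi>k$, take a hair step, unless $h$ hair steps have already been taken, in which case stop. We try all choices of $v_0$ and of the node used in each hair step. For the analysis, take $v_0\in C$.

*Backbone step.* Maximize

$$\Psi(X,Y)=\sum_{u\in X,\,v\in Y}z_uW_{uv}-z(X)-|Y|$$

over all pairs of node sets. This is a maximum closure problem, so one minimum cut computation solves it [17].

Suppose the maximum is positive, and let $\bar z$ be $z$ restricted to the maximizing $X$. Then $\bar z^\top W\mathbf 1_Y>\|\bar z\|_1+|Y|$. If $|Y|>k$, keep only the $k$ nodes of $Y$ that contribute most. Together they contribute more than $k$. Since $\|\bar z\|_1\le k$, in either case we now have

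$$\bar z^\top W\mathbf 1_Y\ge(\|\bar z\|_1+|Y|)/2.$$

Let $X'$ consist of the $\lceil\|\bar z\|_1\rceil\le k$ nodes with the largest entries of $W\mathbf 1_Y$. Then $\mathbf 1_{X'}^\top W\mathbf 1_Y\ge\bar z^\top W\mathbf 1_Y$ and $|X'|+|Y|\le2(\|\bar z\|_1+|Y|)$. So $(X',Y)$ is dense, and we return it.

Otherwise, continue with $z'=\min(1,Wz)$ and $\xi'=\Delta\xi$. Let $m_v=\sum_{u\in C}z_uW_{uv}$. The degree assumption gives

$$\sum_{v\in C}m_v\ge2q\,z(C).\tag{11}$$

Since $\Psi(C,\{v\in C:m_v>1\})\le0$, we also have $\sum_{v\in C}(m_v-1)^+\le z(C)$. Hence

$$z'(C)\ge\sum_{v\in C}\min(1,m_v)\ge(2q-1)z(C)\ge q\,z(C).$$

*Hair step.* Let $Y$ consist of the $k$ nodes with the largest entries of $Wz$. Let $X$ consist of the $k$ nodes with the largest entries of $W\mathbf 1_Y$. Return $(X,Y)$ if it is dense. Otherwise, since $(k/\xi)z$ has entries at most 1 and sum at most $k$,

$$\frac k2>\mathbf 1_X^\top W\mathbf 1_Y\ge\frac k\xi\,z^\top W\mathbf 1_Y\ge\frac k\xi\sum_{v\in C}(Wz)_v .$$

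Thus the numbers $c_v=\max\{\xi/k,(Wz)_v\}$ satisfy $\sum_{v\in C}c_v\le2\xi$. For the chosen node $v$, continue with

$$z'_u=\frac{\xi}{kc_v}\,z_uW_{uv},\qquad\xi'=\xi/k .$$

Then $z'\in[0,1]^N$ and $\|z'\|_1\le\xi'$. Inequality (11) holds for every $z\ge0$, so some $v\in C$ has $m_v/c_v\ge q\,z(C)/\xi$. For this choice, $z'(C)\ge(q/k)\,z(C)$.

*Conclusion.* Suppose the run with these choices stops without a dense pair, after $b$ backbone steps. Then

$$\Delta^b/k^h=\xi>k\qquad\text{and}\qquad q^{b+h}/k^h\le z(C)\le k.$$

The first inequality gives $b>(h+1)\ln k/\ln\Delta$. Substituting this into the second gives

$$h\ln q<(h+1)\ln k\,\Big(1-\frac{\ln q}{\ln\Delta}\Big).$$

Equivalently, $\ln q\cdot\ln\Delta<\ell\ln(\Delta/q)$. This contradicts (10).

There are at most $N^{h+1}$ runs. Each has $O(h\log k)$ steps and at most $h$ rescalings, so it takes polynomial time for fixed $h$. ∎

**Theorem 5.** *In a weighted graph on $N\ge k$ nodes, let $e^*>0$ and $\Gamma$ be the maxima of $e(Z)$ and $\mathrm{vol}(Z)$ over $|Z|\le k$. In time $N^h$ times a polynomial in the input size, one can find $Z$ with $|Z|\le k$ and*

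$$e(Z)\ge\frac{e^*}{1920\,r_0},\qquad r_0=r\big(\ln(8\Gamma/e^*)\big).$$

*Proof.* A set of at most $3k$ nodes can be trimmed to at most $k$ by repeatedly deleting a node of least induced degree. This keeps at least a fraction $\frac{k(k-1)}{3k(3k-1)}\ge\frac1{15}$ of its weight. It therefore suffices to find at most $3k$ nodes spanning weight at least $e^*/(128r_0)$. We construct several sets and keep the best. Let $Z^*$ attain $e^*$.

Let $H$ consist of the $k$ nodes of largest degree, and let $Y$ consist of the $k$ nodes with the largest entries of $W\mathbf 1_H$. If the edges inside $Z^*$ that touch $H$ have weight at least $e^*/2$, then

$$e(H\cup Y)\ge\tfrac12\mathbf 1_H^\top W\mathbf 1_Y\ge\tfrac12\mathbf 1_H^\top W\mathbf 1_{Z^*}\ge e^*/4.$$

Otherwise, delete all edges that touch $H$. All degrees are now at most $\Gamma/k$, and $Z^*$ still spans weight at least $e^*/2$.

Let $\theta$ be the integer power of two for which $q=e^*/(8k\theta)$ lies in $[r_0,2r_0)$. The value $e^*$ is within a factor $k^2$ of the largest original edge weight. By (9), there are only $O(\log k)$ possibilities for $\theta$, and we try them all.

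Start with $D=\emptyset$. While $|D|<k$, run the search of Lemma 3 on the current matrix divided by $\theta$. Stop if it fails. If it returns $(X,Y)$, add $X\cup Y$ to $D$ and delete all edges inside $D$. Each successful round adds a new node and collects previously uncounted weight at least $\theta|X\cup Y|/8$. If $D$ reaches size $k$, then $|D|\le3k$, and in the original graph

$$e(D)\ge\theta k/8=e^*/(64q)\ge e^*/(128r_0).$$

It remains to show that the search cannot fail while $e(D)<e^*/4$. At such a time, $Z^*$ spans current weight more than $e^*/4$. Repeatedly remove from $Z^*$ a node of induced degree below $e^*/(4k)$. This removes weight less than $e^*/4$ in total, so a nonempty set $C$ remains.

After division by $\theta$, the degrees inside $C$ are at least $2q$, and $2\le\Delta/q\le8\Gamma/e^*$. If $\ln q\ge\ell$, then (10) is trivial. Otherwise,

$$\ln(\Delta/q)(\ell-\ln q)\le\ln(8\Gamma/e^*)(\ell-\ln r_0)=(\ln r_0)^2\le(\ln q)^2 .$$

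So Lemma 3 applies, and the search succeeds. ∎

### 5.3 Data Dependent Approximation

We can now state the whole method.

> **Algorithm 1.** Input: an admissible network, $k$, $h$, and a set $S_U$.
>
> 1. Compute $S_L$ and the bipartite graphs of Theorem 4.
> 2. Apply Theorem 5 to each graph that has an edge of positive weight. Convert each output $Z$ to $S(Z)$.
> 3. Apply the selection step to these seed sets together with $S_L$ and $S_U$.

**Theorem 6 (main theorem).** *Fix an integer $h\ge1$. On every LT network and every admissible IC network, Algorithm 1 runs in time $n^h$ times a polynomial in the input size. With probability at least $1-2^{-n}$, it returns a set $S$ of at most $k$ seeds with both of the following properties, where $c>0$ is an absolute constant.*

*(a) With $\Lambda=\ln(768\lambda^2/\rho)$,*

$$\delta_A(S)\ \ge\ \frac{c}{\lambda^2\,r(\Lambda)}\,\mathrm{OPT}\ \ge\ \frac c{\lambda^2}\exp\Big(-\sqrt{(1+1/h)\,\Lambda\ln k}\Big)\,\mathrm{OPT}.$$

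*(b) For every $s\ge0$ such that $\sigma\ge k^{-s}$,*

$$\delta_A(S)\ \ge\ \frac c{\lambda^4}\;k^{-(1+1/h)\,s/(1+s)}\;\mathrm{OPT}.$$

*Proof.* Assume that Theorem 4 and the selection step both succeed.

(a) If $\delta_A(S_L)\ge\mathrm{OPT}/4$, we are done. Otherwise, some listed graph has $e^*\ge\mathrm{OPT}/(48\lambda^2)$ and $\Gamma\le2\,\mathrm{OPT}/\rho$. Hence $\ln(8\Gamma/e^*)\le\Lambda$. Since $r$ is increasing, Theorem 5 returns a set $Z$ with

$$\delta_A(S(Z))\ge e(Z)\ge\frac{\mathrm{OPT}}{48\cdot1920\,\lambda^2\,r(\Lambda)}.$$

The second inequality in (a) follows from (9).

(b) Put $t=\ln(768\lambda^2k^s)$ and $x^*=\ell t/(\ell+t)$. Then $(x^*)^2=(t-x^*)(\ell-x^*)$. We distinguish two cases.

If $\Lambda\ge t-x^*$, the upper bound is so loose that $S_U$ is already good:

$$\delta_A(S_U)=\sigma\,\delta_U(S_U)\ge\frac{k^{-s}}{2\rho}\,\mathrm{OPT}=\tfrac12e^{\Lambda-t}\,\mathrm{OPT}\ge\tfrac12e^{-x^*}\,\mathrm{OPT}.$$

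If $\Lambda<t-x^*$, then $(x^*)^2>\Lambda(\ell-x^*)$. The root of (8) is therefore less than $x^*$, so $r(\Lambda)<e^{x^*}$, and we apply (a).

In both cases, $\delta_A(S)=\Omega(\lambda^{-2}e^{-x^*})\,\mathrm{OPT}$. The function $t\mapsto\ell t/(\ell+t)$ has derivative at most 1 for $t\ge0$, and $\ell\ge\ln k$. Hence

$$x^*\le\ln(768\lambda^2)+\frac{\ell s\ln k}{\ell+s\ln k}\le\ln(768\lambda^2)+\frac{s}{1+s}\,\ell .$$

This proves (b). ∎

Taking $h=\lceil1/\epsilon\rceil$ gives the two factors announced in Section 1. The algorithm needs to know neither $\rho$ nor $\sigma$. Adding the Sandwich output to the candidates in Line 3 also preserves the whole of (1), up to a factor $1-\epsilon$.

Theorem 2 matches the exponent in (b) for $s\ge1$. When $\rho=1$ and $k\ge n^{1/(\log\log n)^{O(1)}}$, part (a) gives the factor $k^{-o(1)}$ under LT. Theorem 1 rules this out for general IC networks.

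## 6 Related Work

Kempe et al. [12] formulated influence maximization and gave the live-edge models. Polling by reverse reachable sets is due to Borgs et al. [3]. Lu et al. [14] introduced sandwich approximation. Wang et al. [18] defined activity maximization and proved (1), and Guo et al. [10] extended their bounds to continuous marketing strategies. The guarantees in this line of work scale linearly with the ratio between the objective and a submodular bound.

For densest $k$-subgraph, Bhaskara et al. [2] obtained the ratio $O(n^{1/4+\epsilon})$. Section 5.2 adapts their backbone and hair method. The adaptation handles weights directly and gives a guarantee that depends only on $k$ and $\Gamma/e^*$. Removing high degree nodes and accumulating small dense pieces are standard techniques [2, 8]. None of these algorithms applies directly to diffusion objectives. Theorem 3 provides that link, and to our knowledge both it and the resulting reduction are new.

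The equation $f=\min(3,\mu+P^\top f)$ in Lemma 2, and its solution by linear programming, are an instance of the clearing vectors of Eisenberg and Noe [7]. The divisible sandpile [13] is a related redistribution process. The path formula (2) is standard; see [9]. The clause subset construction and the agreement argument in Theorem 1 are due to Dinur and Manurangsi [6]. Our additions there are the embedding with $\rho=1$ and the treatment of seed sets with several labels per index.

## 7 Conclusions

Under the LT model, activity maximization is equivalent to weighted densest $k$-subgraph up to a factor $O(\log^2n)$. The equivalence improves the sandwich factor $k^{-s}$ to essentially $k^{-s/(1+s)}$. It also gives a subpolynomial loss whenever the optimum of the upper bound is nearly tight, which is hard to achieve under the general IC model.

Three questions remain. We do not know the best exponent for $s<1$. Our IC result does not cover incoming probabilities that sum to exactly 1, as in the weighted cascade setting. Finally, our polynomial running time is large and we have run no experiments, so a scalable version is open.
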